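\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newdefinition{definition}{Definition}
\newproof{pf}{Proof}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\im}{\mathrm i}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{Emulation of delay-scheduled controllers by a PI plus reset integrator with unknown constant dead time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the design of a proportional and integral controller with a reset integrator (PI+RI) for a known single-input single-output plant whose dead time $h$ is an unknown constant in an interval $[h_1,h_2]$, $h_1>0$. Consider a stabilizing controller with integral action that feeds back the output delayed by $4h,5h,\dots,Jh$, with periodic gains scheduled continuously on $h$. It is proved that one PI+RI with one periodic sequence of reset instants, both independent of $h$, reproduces its closed-loop map from load disturbance to output to any accuracy, for all $h$ at once. As a consequence, if the plant has no zero on the imaginary axis, a PI+RI comes within a constant factor of the $H_\infty$ optimum for known dead time, and the factor does not depend on $h_1$. For stable or integrating first-order plants the factor 13 suffices. For minimum-phase plants, no fixed rational linear controller admits such a bound. The construction uses large gains and fast resets, and it does not bound the control effort or the sensitivity to sensor noise.
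\end{abstract}

\end{frontmatter}

\section{Introduction}

Reset control goes back to the Clegg integrator \cite{Clegg}. Its purpose is to obtain, from a controller of very low order, a performance that linear time-invariant (LTI) feedback cannot deliver. This has been established for some overshoot specifications \cite{BHC,ZNTH}. For processes with dead time, the usual structure is a PI controller in which a fraction of the integral term is reset \cite{BV}. Dav\'o et al.\ \cite{Davo} allowed the reset instants of this controller to follow a general law and called it PI+RI. They rewrote the loop as a sampled-data system and obtained sufficient conditions for the exponential stability of a given controller. They left open how to design the controller for a performance requirement such as disturbance rejection.

This question is most demanding when the dead time is uncertain. LTI controllers then have a bounded delay margin for unstable plants \cite{MM}. Periodic controllers with additional internal structure can make the margin arbitrarily large \cite{MD,GM}. When the delay is known, periodic gains of act-and-wait type \cite{Ins,IS} give convergence in fixed time \cite{ZMC}, even by static output feedback with artificial delays \cite{ZF}. For unknown delays, these designs have been extended to nilpotent state matrices \cite{ZF,ZFW}. To the best of our knowledge, none of this work matches, delay by delay, the disturbance response of a controller that knows the dead time.

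The present work shows that a PI+RI can do so when its reset instants are taken as design variables. Let the dead time $h$ be an unknown constant in $[h_1,h_2]\subset(0,\infty)$.
\begin{itemize}
\item The main result (Proposition \ref{p:main}) is that a single PI+RI with a periodic reset sequence reproduces the load disturbance response of any stabilizing controller of the form \eqref{e:ref}. These controllers contain arbitrarily many delay lines matched to $h$, and their gains are scheduled on $h$.
\item For every plant without a zero at the origin, one PI+RI achieves any prescribed decay rate on the whole interval (Proposition \ref{p:rate}).
\item For every plant without zeros on the imaginary axis, one PI+RI attenuates load disturbances within a constant factor of the optimum for known $h$. The factor depends only on the plant and on $h_2$ (Proposition \ref{p:comp}). For a minimum-phase plant, the corresponding factor for any fixed rational LTI controller tends to infinity as $h_1\to0$ (Proposition \ref{p:lti}).
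\end{itemize}

The idea is to use the dead time of the process as the memory that the controller lacks. A varying reset rate makes the reset integrator act as a time-varying gain. A short high-frequency burst of this gain places a faint copy of the output on a carrier, and later bursts move the copy to new carriers each time it returns through the loop. The last burst brings it back to low frequency. The frequencies are chosen so that the unknown phase shifts cancel, and the spacing of the bursts selects the values of $h$ for which the copy completes the trip.

The use of frequencies with only one resonant combination is borrowed from the generation of Lie brackets by oscillatory inputs \cite{Liu}. For a given delay, multiples of that delay are known to appear in high-order averaging \cite{SZ}, and a single delay loop serves as a memory in reservoir computing \cite{App}. The new points are the cancellation of the unknown delay, the resulting scheduling, and the convergence in operator norm on an infinite horizon.

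Section \ref{s:problem} states the problem. Section \ref{s:emul} proves the emulation result, and Section \ref{s:design} applies it to design. Section \ref{s:ex} returns to the two plants of \cite{Davo}, and Section \ref{s:concl} discusses the limitations.

{\em Notation}: $\partial=d/dt$, $\im=\sqrt{-1}$, and $S_hf(t)=f(t-h)$. Inputs and forced responses vanish for $t<0$, and they may be complex in the proofs. For $q\in[1,\infty]$ and $\beta\ge0$ we write $\|f\|=\|e^{\beta t}f\|_{L^q(\R)}$ and $\|f\|_{(m)}=\sum_{l\le m}\|\partial^lf\|$, with derivatives taken on all of $\R$. The norm of an operator on the unweighted space $L^q$ is $\|\cdot\|_q$. The letter $M$ denotes constants that may change from line to line.

\section{Problem statement}\label{s:problem}

The plant is a minimal single-input single-output system of order $n\ge1$,
\begin{equation}\label{e:plant}
\dot x=Ax+B(u+d),\qquad y=Cx,
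\end{equation}
where $d$ is a load disturbance. Its transfer function is $P=N_p/D_p$, with $D_p$ monic of degree $n$. It has relative degree $r\ge1$ and high-frequency gain $b=CA^{r-1}B\ne0$. We use the controllable canonical coordinates, in which
\begin{equation}\label{e:flat}
x=(\xi,\dots,\partial^{n-1}\xi),\qquad D_p(\partial)\xi=u+d,\qquad y=N_p(\partial)\xi.
\end{equation}
The controller measures $e(t)=-y(t-h)$. The dead time $h$ is constant and belongs to $H=[h_1,h_2]$, where $0<h_1\le h_2$. The PI+RI of \cite{Davo} is
\begin{equation}\label{e:piri}
\dot x_i=k_ie,\quad \dot x_{ri}=k_ie,\quad x_{ri}(t_k^+)=0,\quad
u=k_pe+(1-p_r)x_i+p_rx_{ri}.
\end{equation}
We take $k_i\ne0$ and $p_r\in(0,1)$. The PI+RI is called {\em periodic} if its reset instants $0=t_0<t_1<\cdots$ satisfy $t_{k+\nu}=t_k+\Theta$ for some integer $\nu\ge1$ and some $\Theta>0$. The reset intervals then lie between two positive bounds, as assumed in \cite{Davo}. Neither the gains nor the reset instants may depend on $h$.

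\subsection{PI+RI as an integrator plus a finite-memory operator}

Put $z=x_i/k_i$, $\kappa=k_i(1-p_r)$ and $\rho=k_ip_r$. The sampled-data form of \cite{Davo} can be written as
\begin{equation}\label{e:KRI}
u=\kappa z+Ky,\qquad Ky(t)=k_pe(t)+\rho\int_{t_k}^te(s)\,ds,\quad t\in(t_k,t_{k+1}].
\end{equation}
An initial value of $x_{ri}$ that is not reset at $t_0$ only adds a constant to $d$ on $[0,t_1]$. After $t_1$, the state $x_{ri}$ decays at least as fast as $e$. It is therefore enough to study loops of the form
\begin{equation}\label{e:loop}
\Sigma(K):\qquad \dot x=Ax+B(\kappa z+Ky+d_1),\qquad \dot z=-S_hy+d_2 .
\end{equation}
Here $d_1=d$, and $d_2$ is an auxiliary input. Throughout, $K$ is a finite sum of delays and of an integral over a past window. Its coefficients are bounded measurable functions of time and of $h$, and its memory is at most some $\vartheta\ge h_2$. We denote by $\G_h$ the map $d_1\mapsto y$, with $d_2=0$ and zero initial data.

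\begin{definition}
Let $\alpha\ge0$. The loop \eqref{e:loop} is {\em $\alpha$-stable on $H$} if there are $M$ and $\alpha'>\alpha$ such that every unforced solution starting at a time $s\ge0$ satisfies
\begin{equation}\label{e:stab}
|(x,z)(t)|\le Me^{-\alpha'(t-s)}\sup_{[s-\vartheta,s]}|(x,z)|,\qquad t\ge s,\quad h\in H .
\end{equation}
It is {\em stable on $H$} if it is $0$-stable on $H$.
\end{definition}

A stable loop rejects constant disturbances, since for constant $d$ the point $x=0$, $z=-d/\kappa$ is an equilibrium.

\subsection{Delay-scheduled controllers}

A {\em delay-scheduled controller} is a law
\begin{equation}\label{e:ref}
u(t)=\kappa z(t)+c_1(t)\,y(t-h)+\sum_{j=j_0}^{J}c_j(t,h)\,y(t-jh),\qquad \dot z=e .
\end{equation}
Here $\kappa\neq0$, $J$ is arbitrary, and the coefficients are real, continuous in $(t,h)$, and periodic in $t$ with a common period independent of $h$. We set
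\[
j_0=4\ \text{ if } h_1<h_2,\qquad j_0=2\ \text{ if } h_1=h_2 .
\]
A direct implementation of \eqref{e:ref} needs delay lines and the exact value of $h$. The problem is to obtain the same closed-loop map from \eqref{e:piri}, which has neither.

\section{Emulation of delay-scheduled controllers}\label{s:emul}

\subsection{Preliminaries}

Fix $\alpha\ge0$. All estimates in this section are uniform in $h\in H$ and $q\in[1,\infty]$ and, unless a value of $\beta$ is specified, in $\beta\in[0,\alpha+1]$.

The controllers to be compared are far apart as operators. They are close once a small ripple of the output is taken into account.

\begin{definition}\label{d:approx}
A sequence $K_\nu$ {\em approximates} $K$ if, for large $\nu$ and each $h$, there is a linear map with the following properties. It assigns to each $y$ with $\|y\|_{(r)}<\infty$ a solution $(\tilde x,\tilde u)$ of $\dot{\tilde x}=A\tilde x+B\tilde u$, $\tilde x(0)=0$. Moreover, $\|\tilde x\|\le M_\nu\|y\|_{(r)}$ and
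\begin{equation}\label{e:approx}
\|C\tilde x\|+\|K_\nu(y+C\tilde x)-Ky-\tilde u\|\le\delta_\nu\|y\|_{(r)},\qquad\delta_\nu\to0 .
\end{equation}
\end{definition}

\begin{prop}\label{p:pert}
Suppose that $\Sigma(K)$ is $\alpha$-stable on $H$ and that $K_\nu$ approximates $K$. Then $\Sigma(K_\nu)$ is $\alpha$-stable on $H$ for large $\nu$, and its closed-loop map satisfies $\sup_{h,q}\|\G_h^\nu-\G_h\|_q\to0$.
\end{prop}

\begin{pf}
Let $\beta$ be either $0$ or a fixed number $\beta_0$ with $\alpha<\beta_0<\min(\alpha',\alpha+1)$. Let $(\bar x,z)$ be the response of $\Sigma(K)$ to an input $\bar d=(\bar d_1,\bar d_2)$, and put $\bar y=C\bar x$. Variation of constants \cite{HVL} and Young's inequality give $\|(\bar x,z)\|\le M\|\bar d\|$. We have $\partial^l\bar y=CA^l\bar x$ for $l<r$, and $\partial^r\bar y=CA^r\bar x+b(\kappa z+K\bar y+\bar d_1)$. Hence also $\|\bar y\|_{(r)}\le M\|\bar d\|$.

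Let $(\tilde x,\tilde u)$ be assigned to $\bar y$. Substitution in \eqref{e:loop} shows that $(\bar x+\tilde x,z)$ is the response of $\Sigma(K_\nu)$ to $(I+\Lambda_\nu)\bar d$, where
\[
\Lambda_\nu\bar d=\big(K\bar y+\tilde u-K_\nu(\bar y+C\tilde x),\ S_hC\tilde x\big).
\]
By \eqref{e:approx}, the norm of $\Lambda_\nu$ is at most $M\delta_\nu$. So $I+\Lambda_\nu$ is invertible for large $\nu$, and its inverse is within $M\delta_\nu$ of $I$. Thus $\Sigma(K_\nu)$ maps inputs boundedly to states, and its output map is within $M\delta_\nu$ of that of $\Sigma(K)$. For $\beta=0$ this is the last assertion.

Now fix $\nu$ and take an unforced solution of $\Sigma(K_\nu)$ starting at time $s$. Multiply $z$ and the variable $\xi$ of \eqref{e:flat} by a smooth function equal to $0$ for $t\le s$ and to $1$ for $t\ge s+1$. The result is a forced response from rest. Its input is supported in $[s,s+1+\vartheta]$ and, by Gronwall's inequality, is bounded by a constant times the initial data. The input-to-state bound for $q=\infty$, $\beta=\beta_0$ then gives \eqref{e:stab} with rate $\beta_0$. \qed
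\end{pf}

The next result describes the response of the plant to a modulated carrier. It loses no derivatives and hardly enlarges supports, so it can be iterated.

\begin{prop}\label{p:carrier}
Let $\Omega\in\R\setminus\{0\}$. For large $\nu$ there are smooth kernels $\chi_\nu$, $\mu_\nu$, supported in $[0,1/\nu]$, with the following property. If $\|g\|_{(r)}<\infty$, the response of the plant from rest to the input $\nu^re^{\im\nu\Omega t}(\chi_\nu*g)$ has output $e^{\im\nu\Omega t}(\mu_\nu*g)$ and satisfies $\|x\|\le M_\nu\|g\|$. In addition, with $M$ independent of $\nu$,
\begin{equation}\label{e:carrier}
\nu^r\|\chi_\nu*g-g\|+\|\mu_\nu*g\|_{(r)}+\nu\|\mu_\nu*g-b(\im\Omega)^{-r}g\|\le M\|g\|_{(r)} .
\end{equation}
\end{prop}

\begin{pf}
For $\psi\in C_c^\infty(0,1)$ put
\[
\chi=\nu^{-n}D_p\big(\nu(\partial+\im\Omega)\big)\psi,\qquad
\mu=\nu^{r-n}N_p\big(\nu(\partial+\im\Omega)\big)\psi .
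\]
Let $\psi_\nu(t)=\nu\psi(\nu t)$, and define $\chi_\nu$, $\mu_\nu$ in the same way. By \eqref{e:flat}, the trajectory $\xi=\nu^{r-n}e^{\im\nu\Omega t}(\psi_\nu*g)$ has the stated input, output and state bound.

Choose $\psi$ so that the first $r$ Taylor coefficients of its Laplace transform at $\sigma=0$ are those of $\nu^n/D_p(\nu(\sigma+\im\Omega))$. These converge to the coefficients of $(\sigma+\im\Omega)^{-n}$. Hence $\psi$ can be kept in a bounded subset of a fixed $r$-dimensional space, and $\chi$, $\mu$ are bounded uniformly in $\nu$. This choice gives
\[
\int\chi=1,\qquad\int t^l\chi=0\quad(1\le l<r),\qquad
\int\mu=\nu^rP(\im\nu\Omega)=b(\im\Omega)^{-r}+O(1/\nu).
\]
Young's inequality bounds the middle term of \eqref{e:carrier}. Taylor's formula for $g$ with integral remainder, of orders $r$ and $1$, bounds the other two. \qed
\end{pf}

\subsection{Two elementary emulations}

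Let $j\ge j_0$, $\Theta\ge(j+1)h_2$ and $\delta=h_1/4$. We call $c\,S_h^j$ an {\em elementary term} if
\begin{equation}\label{e:elem}
c(t,h)=\prod_{l=1}^ja_l\big(t-(j-l)h\big),
\end{equation}
where the $a_l$ are real, smooth and $\Theta$-periodic, and, for some $\tau_0\in\R$ and $h_0\in H$,
\[
\operatorname{supp}a_l\subset\tau_0+lh_0+[-\delta,\delta]+\Theta\Z,\qquad l=1,\dots,j .
\]
The following proposition is the central step.

\begin{prop}\label{p:tap}
Let $K=K^\circ+c\,S_h^j$, where $c\,S_h^j$ is elementary. There are real, smooth, $\Theta$-periodic functions $k_\nu(t)$, independent of $h$, such that $K_\nu=K^\circ+k_\nu S_h$ approximates $K$.
\end{prop}

\begin{pf}
The proof has three steps: the choice of the gain, the construction of the ripple, and the estimate of the error.

\textbf{1) The gain.} Let $W=\{-1,0,1\}^j$ and $\mathbf 1=(1,\dots,1)$. Put $W^*=W\setminus\{0,\mathbf 1,-\mathbf 1\}$. If $h_1<h_2$, let
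\[
V=\Big\{m\in\R^j:\ \sum_lm_l=0,\ \sum_llm_l=0\Big\}.
\]
If $h_1=h_2$, impose only the first equation. In the first case $V^\perp$ consists of the arithmetic progressions. A nonconstant progression of length $j\ge4$ cannot stay in $\{-1,0,1\}$. In the second case $V^\perp$ consists of the constant vectors. In both cases $W^*\cap V^\perp=\emptyset$, so we can fix $m\in V$ with
\[
\Omega_w:=w\cdot m\ne0\qquad\text{for all } w\in W^* .
\]
Note that $\Omega_0=\Omega_{\pm\mathbf 1}=0$. The partial sums $\omega_l=m_1+\dots+m_l$, $1\le l<j$, are nonzero. If $h_1<h_2$, then
\begin{equation}\label{e:cancel}
\sum_{l<j}\omega_l=\sum_l(j-l)m_l=0 .
\end{equation}
Define
\[
\theta_1=\frac12\prod_{l<j}\frac{(\im\omega_l)^r}{b}\,e^{\im\nu\omega_lh_0},\qquad \theta_2=\dots=\theta_j=1 .
\]
By \eqref{e:cancel} in the first case, and because $h=h_0$ in the second,
\begin{equation}\label{e:half}
\theta_1\prod_{l<j}b(\im\omega_l)^{-r}e^{-\im\nu\omega_lh}=\tfrac12\qquad\text{for every }h\in H .
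\end{equation}
Write $\theta_{l,1}=\theta_l$, $\theta_{l,-1}=\bar\theta_l$ and $\eta=\nu^{-r/j}$. The gain is
\[
k_\nu(t)=\nu^r\eta\sum_{l=1}^j\ \sum_{\sigma=\pm1}\theta_{l,\sigma}\,a_l(t)\,e^{\im\sigma\nu m_lt}.
\]

\textbf{2) The ripple.} Let $|w|$ be the number of nonzero entries of $w\in W$. Given $y$, put $f_0=y$ and proceed by induction on $|w|$. For $w\ne0$, let $l$ be the position of its last nonzero entry, and let $w'$ be obtained by setting that entry to zero. Then $w'\in W^*\cup\{0\}$. Put
\begin{equation}\label{e:gw}
g_w=\theta_{l,w_l}\,e^{-\im\nu\Omega_{w'}h}\,a_l\,S_hf_{w'} .
\end{equation}
If $w\in W^*$, apply Proposition \ref{p:carrier} with $\Omega=\Omega_w$ and $g=g_w$. Call the resulting state and input $x_w$ and $u_w$, and put $f_w=\mu_\nu*g_w$. By \eqref{e:carrier}, all $\|g_w\|_{(r)}$ and $\|f_w\|_{(r)}$ are at most $M\|y\|_{(r)}$. Define
\[
(\tilde x,\tilde u)=\sum_{w\in W^*}\eta^{|w|}(x_w,u_w).
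\]
Then $\|\tilde x\|\le M_\nu\|y\|_{(r)}$, $\|C\tilde x\|\le M\eta\|y\|_{(r)}$, and
\begin{equation}\label{e:sum}
y+C\tilde x=\sum_{w\in W^*\cup\{0\}}\eta^{|w|}e^{\im\nu\Omega_wt}f_w .
\end{equation}

\textbf{3) The error.} Let $\nu\ge1/\delta$, and let $w\in W^*$ have its last nonzero entry at position $l$. Then $f_w$ is supported in $\tau_0+lh_0+[-\delta,2\delta]+\Theta\Z$. So $a_{l'}S_hf_w$ vanishes unless $h+(l-l')h_0$ is within $3\delta$ of $\Theta\Z$. For $l'\le l$ this number lies in $[h_1,jh_2]$, whose distance from $\Theta\Z$ is at least $h_1>3\delta$. Hence only the terms with $l'>l$ remain when $k_\nu S_h$ is applied to \eqref{e:sum}. They are exactly the terms \eqref{e:gw}, and we obtain the identity
\[
k_\nu S_h(y+C\tilde x)=\sum_{w\ne0}\nu^r\eta^{|w|}e^{\im\nu\Omega_wt}g_w .
\]
Since $\nu^r\eta^j=1$, it follows that
\begin{align*}
K_\nu(y+C\tilde x)-Ky-\tilde u={}&K^\circ C\tilde x+\sum_{w\in W^*}\eta^{|w|}\big(\nu^re^{\im\nu\Omega_wt}g_w-u_w\big)\\
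&+\big(g_{\mathbf 1}+g_{-\mathbf 1}-c\,S_h^jy\big).
\end{align*}
The first two terms have norm at most $M\eta\|y\|_{(r)}$, by the boundedness of $K^\circ$ and by \eqref{e:carrier}.

In the recursion leading to $g_{\mathbf 1}$, replace each of the $j-1$ convolutions by multiplication by $b(\im\omega_l)^{-r}$. By \eqref{e:carrier} this changes $g_{\mathbf 1}$ by at most $M\nu^{-1}\|y\|_{(r)}$ in norm. By \eqref{e:elem} and \eqref{e:half}, the result is $\frac12c\,S_h^jy$. The constants in $g_{-\mathbf 1}$ are the complex conjugates, so the same holds for $g_{-\mathbf 1}$. This proves \eqref{e:approx} with $\delta_\nu=M(\eta+\nu^{-1})$. \qed
\end{pf}

It remains to produce a time-varying gain by resetting.

\begin{prop}\label{p:reset}
Let $\kappa\ne0$ and $K=c\,S_h$, where $c(t)$ is real, continuous, $\Theta$-periodic and independent of $h$. There are periodic PI+RI controllers with $k_i(1-p_r)=\kappa$ whose operators \eqref{e:KRI} approximate $K$.
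\end{prop}

\begin{pf}
Choose $k_p$ so that $v(t)=-\sgn(\kappa)(c(t)+k_p)\ge1$ for all $t$. For an integer $\nu$, define
\[
\eta=\frac1\nu\int_0^\Theta\frac{dt}{v},\qquad \int_0^{t_k}\frac{dt}{v}=k\eta,\qquad \rho=\frac{2\sgn\kappa}{\eta}.
\]
Take $k_i=\kappa+\rho$ and $p_r=\rho/(\kappa+\rho)\in(0,1)$. Then $t_{k+\nu}=t_k+\Theta$, and $t_{k+1}-t_k=\eta v(s_k)$ for some $s_k\in[t_k,t_{k+1}]$. Put $T=\eta\max v$. Since $|\rho|T=2\max v$, the operators $K_\nu$ in \eqref{e:KRI} are uniformly bounded.

On $(t_k,t_{k+1}]$ we have
\[
K_\nu y-Ky=\varphi e+\rho\int_{t_k}^t\big(e(s)-e(t)\big)ds,\qquad
\varphi(t)=\sgn(\kappa)\Big(\frac{2(t-t_k)}\eta-v(t)\Big).
\]
The integral term is bounded by $|\rho|T\int_{t-T}^t|\dot e|$, so its norm is at most $M\eta\|y\|_{(1)}$. The function $\varphi$ is uniformly bounded, and its means over the reset intervals tend to zero uniformly. Therefore the solution of $\dot\phi+\phi=\varphi$, $\phi(0)=0$, tends to zero uniformly on $[0,\infty)$.

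Choose $F$ so that the eigenvalues of $A_F=A+BF$ have real part less than $-\alpha-1$. Let
\[
\dot{\tilde x}=A_F\tilde x+B\varphi e,\qquad\tilde x(0)=0,\qquad\tilde u=F\tilde x+\varphi e .
\]
The function $\zeta=\tilde x-B\phi e$ satisfies $\dot\zeta=A_F\zeta+\phi\,(A_FBe+Be-B\dot e)$. Hence $\|\tilde x\|\le M\sup|\phi|\,\|y\|_{(1)}$. Finally, $K_\nu(y+C\tilde x)-Ky-\tilde u$ is the sum of $K_\nu C\tilde x-F\tilde x$ and the integral term above. This proves \eqref{e:approx}. \qed
\end{pf}

\subsection{Main result}

\begin{prop}\label{p:main}
Suppose that a delay-scheduled controller \eqref{e:ref} makes the loop $\alpha$-stable on $H$, with closed-loop map $\G_h^{\rm ref}$. For every $\epsilon>0$ there is a periodic PI+RI, independent of $h$, that makes the loop $\alpha$-stable on $H$ and satisfies
\[
\|\G_h-\G_h^{\rm ref}\|_q\le\epsilon\qquad\text{for all }h\in H\text{ and all }q\in[1,\infty].
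\]
\end{prop}

\begin{pf}
Let $\Theta\ge(J+1)h_2$ be a period of the coefficients. We modify the controller finitely many times, keeping $\kappa$ fixed. By Proposition \ref{p:pert}, each modification can be made to preserve $\alpha$-stability and to change the closed-loop map as little as desired.

\textbf{1) Reduction to elementary terms.} Take a smooth partition of unity on $\R/\Theta\Z$ whose members are supported in arcs of length at most $\eta$. Consider the pairs $(\pi,\pi')$ of members for which $\pi(s_0)\pi'(s_0-h_0)\ne0$ at some point $(s_0,h_0)\in\R\times H$, and fix one such point for each pair. Any $(t,h)\in\R\times H$ with $\pi(t)\pi'(t-h)\ne0$ satisfies $|t-s_0|\le\eta$ modulo $\Theta$, and $|h-h_0|\le2\eta$. Hence, for $j_0\le j\le J$,
\[
\sum_{(\pi,\pi')}c_j(s_0,h_0)\,\pi(t)\,\pi'(t-h)\ \longrightarrow\ c_j(t,h)
\]
uniformly as $\eta\to0$. This is an approximation in the sense of Definition \ref{d:approx}, with $\tilde x=0$ and $\tilde u=0$.

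If $(2J+1)\eta<\delta$, each summand has the form \eqref{e:elem}. Indeed, take $\tau_0=s_0-jh_0$, $a_j=c_j(s_0,h_0)\pi$ and $a_{j-1}=\pi'$. For $l\le j-2$, take $a_l$ equal to $1$ within $(2j+1)\eta$ of $\tau_0+lh_0+\Theta\Z$. Fix $\eta$ small. The operator is now the sum of $c_1S_h$ and finitely many elementary terms.

\textbf{2) Removal of the elementary terms.} Apply Proposition \ref{p:tap} to one elementary term at a time, with all the other terms collected in $K^\circ$. Fix the value of $\nu$ before passing to the next term. Each application removes one elementary term and adds to $c_1$ a smooth $\Theta$-periodic function independent of $h$.

\textbf{3) Realization by resets.} The operator that remains is $c(t)S_h$, with $c$ continuous, $\Theta$-periodic and independent of $h$. Proposition \ref{p:reset} completes the proof. \qed
\end{pf}

For short dead times, the class \eqref{e:ref} is rich enough to contain approximations of rational controllers of any order.

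\begin{prop}\label{p:order}
Let $K_0(s)=\kappa/s+k_0+R(s)$, with $\kappa\neq0$ and $R$ real rational, stable and strictly proper. Suppose that $u=-K_0y$ internally stabilizes the plant without delay, and put $\G_0=P/(1+PK_0)$. For every $\epsilon>0$ there is $h_2>0$ such that, for every $h_1\in(0,h_2]$, some periodic PI+RI makes the loop stable on $H$ with $\|\G_h-\G_0\|_2\le\epsilon$ for all $h\in H$.
\end{prop}

\begin{pf}
Let $\varrho$ be the impulse response of $R$. In \eqref{e:ref} take $c_1=-k_0$ and $c_j=-h\varrho(jh)$ for $4\le j\le J$, with $J\ge1/(h_1h_2)$. The resulting law is $u=-(K_0+\Delta_h)y$. As $h_2\to0$, the function $\Delta_h(s)$ stays bounded on $\re s\ge0$. By convergence of Riemann sums, it tends to zero uniformly on bounded subsets. Both statements are uniform in $h_1$ and $h\in H$. Since $\G_0$ is stable and strictly proper, $\sup_{\re s\ge0}|\G_0\Delta_h|\to0$. By the small-gain theorem the loop is stable on $H$, and its map $\G_0/(1+\G_0\Delta_h)$ tends to $\G_0$. Now apply Proposition \ref{p:main}. \qed
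\end{pf}

\section{Design for unknown dead time}\label{s:design}

By Proposition \ref{p:main}, the design may be carried out as if $h$ were known, provided that it has the form \eqref{e:ref}.

\subsection{Assignment of the decay rate}

The first step below uses act-and-wait gains defined by Gramians, as in \cite{ZMC,ZF}; see also \cite{AW} for discrete time. The second step deals with the integrator, which cannot be switched off.

\begin{prop}\label{p:aw}
Suppose that $N_p(0)\ne0$. Let $0<\lambda_1\le\lambda_2$, $h_2>0$ and $\alpha\ge0$. For every $\kappa\ne0$ of sufficiently small modulus there is a continuous function $c(t,\lambda)$, periodic in $t$ with a period independent of $\lambda$, such that
\[
\dot x=Ax+B\big(\kappa z+c(t,\lambda)y(t-\lambda)\big),\qquad\dot z=-y(t-h)
\]
satisfies \eqref{e:stab} with $M$ and $\alpha'>\alpha$ independent of $\lambda\in[\lambda_1,\lambda_2]$ and $h\in(0,h_2]$.
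\end{prop}

\begin{pf}
Divide time into slots of length $L=\lambda_2+\lambda_1+h_2$. In the local time of a slot, the gain will be supported in $I=[\lambda_2,\lambda_2+\lambda_1]$. For $t\in I$ we have $t-\lambda\in[0,\lambda_2]$, where the gain is zero. Fix a continuous function $\zeta$ that is positive inside $I$ and zero elsewhere.

\textbf{1) A block that annihilates the plant state.} Omit the term $\kappa z$. For $v\ne0$ put $m(t)=Ce^{A(t-\lambda)}v$ and $g(t)=e^{A(L-t)}B$. By observability, the analytic function $m$ is not identically zero. By controllability, $G=\int_I\zeta m^2gg^\top dt$ is then positive definite. The gain
\[
c=-\zeta\,m\,g^\top G^{-1}e^{AL}v
\]
takes $x(0)=v$ to $x(L)=0$. If $v(\lambda)$ is analytic and nonzero near $[\lambda_1,\lambda_2]$, this gain and the transition matrix of the slot are analytic in $\lambda$.

Use $n$ consecutive slots. In slot $l$, consider the image of the $l$th basis vector under the preceding slots, which is analytic in $\lambda$. If it is identically zero, take $c=0$. Otherwise divide it by the polynomial that carries its finitely many zeros in $[\lambda_1,\lambda_2]$, and use the quotient as $v(\lambda)$. The resulting block $\mathcal B$ has zero transition matrix for every $\lambda$. The state is already zero during the last $h_2$ time units of $\mathcal B$, because the motion there is free.

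Now restore $w=\kappa z$, so that $\dot w=-\kappa y(t-h)$. At the boundary of a slot, the future depends only on $Z=(x|_{[-h_2,0]},w)$. By Gronwall's inequality, $\mathcal B$ acts as
\begin{equation}\label{e:block}
Z\ \longmapsto\ w\,(\bar x_\lambda,1)+O(\kappa)|Z| .
\end{equation}
Here $\bar x_\lambda$ is the final segment of the response of the block to a unit constant input, and $|Z|$ is the supremum norm. All estimates are uniform in $\lambda$ and $h$.

\textbf{2) A slot that annihilates the integrator.} Consider a slot with gain $f(t,\lambda)/\kappa$, followed by $\mathcal B$. On $[0,\lambda_2]$ we have $y=y^0+O(\kappa)|Z|$, where $y^0$ is the output from $x(0)$ under the constant input $w(0)$. Put $X=\kappa x$. In the slot,
\[
\dot X=AX+B\big(\kappa w+f\,y(t-\lambda)\big),\qquad\dot w=-CX(t-h).
\]
In the following block, $f\,y(t-\lambda)$ is replaced by $c\,CX(t-\lambda)$. These equations are regular in $\kappa$. Up to $O(\kappa)|Z|$, the final value of $(X,w)$ is therefore obtained by putting $\kappa=0$, $y=y^0$, and $X=0$ for $t\le\lambda_2$. In that limit $X$ vanishes on the last $h_2$ time units, and $w$ ends at
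\begin{equation}\label{e:wend}
w(0)-\int CX\,dt=w(0)-\int_I\ell(t)f(t,\lambda)y^0(t-\lambda)\,dt ,
\end{equation}
where
\[
\ell(t)=\int_0^{L-t}Ce^{As}B\,ds+p_\lambda^\top e^{A(L-t)}B .
\]
Here $p_\lambda^\top x_0$ is the integral of the output over $\mathcal B$ from the initial state $x_0$, with $w$ omitted.

Let $\bar m(t)$ be $y^0(t-\lambda)$ for $Z=(\bar x_\lambda,1)$. Both $\bar m$ and $s\mapsto\ell(L-s)$ are outputs of the plant under a unit constant input. Applying $D_p(\partial)$ to either gives $N_p(0)\ne0$. They are thus nonzero analytic functions, and we can take
\[
f=\zeta\,\ell\,\bar m\Big/\int_I\zeta\,\ell^2\bar m^2dt ,
\]
which is continuous in $(t,\lambda)$. With this choice \eqref{e:wend} vanishes whenever $Z$ is a multiple of $(\bar x_\lambda,1)$.

\textbf{3) One period.} Let the period consist of $\mathcal B$, the slot of step 2, and two more copies of $\mathcal B$. By \eqref{e:block} and step 2, after the second block $(X,w)=O(\kappa)|Z|$. That is, $x=O(1)|Z|$ and $w=O(\kappa)|Z|$. By \eqref{e:block} again, after the third block the whole state is $O(\kappa)|Z|$. The period $(3n+1)L$ does not depend on $\kappa$, so the decay rate exceeds $\alpha$ for small $|\kappa|$. \qed
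\end{pf}

\begin{prop}\label{p:rate}
Let $0<h_1\le h_2$ and $\alpha\ge0$. A periodic PI+RI that makes the loop $\alpha$-stable on $[h_1,h_2]$ exists if and only if $N_p(0)\ne0$.
\end{prop}

\begin{pf}
If $N_p(0)\ne0$, use Proposition \ref{p:aw} with $\lambda=4h$, and then Proposition \ref{p:main}. If $N_p(0)=0$, then $\xi=1$, $z=D_p(0)/\kappa$ is a nonzero equilibrium for any reset instants. \qed
\end{pf}

\subsection{Rejection of disturbances}

Let $\gamma^*(h)$ be the infimum of the $L^2$ gain from $d$ to $y$ over all causal LTI controllers that internally stabilize the loop for the single, known value $h$. Controllers of infinite order, such as predictors, are allowed.

\begin{prop}\label{p:comp}
Suppose that $P$ has no zero on the imaginary axis, and let $h_2>0$. There is a constant $\Gamma$, depending only on $P$ and $h_2$, with the following property. For every $h_1\in(0,h_2]$, some periodic PI+RI makes the loop stable on $[h_1,h_2]$ and satisfies
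\[
\|\G_h\|_2\le\Gamma\,\gamma^*(h)\qquad\text{for all }h\in[h_1,h_2].
\]
\end{prop}

\begin{pf}
We bound $\gamma^*$ from below and then construct a matching delay-scheduled controller on all of $(0,h_2]$. The constants depend only on $P$ and $h_2$.

\textbf{1) Lower bounds.} Take $d=1$ on $[0,h]$ and $d=0$ afterwards. On $[0,h]$ the controller has received nothing, so $y$ is the step response of $P$. This response is analytic and behaves like $bt^r/r!$ near zero. Hence
\begin{equation}\label{e:low1}
\gamma^*(h)\ge h^r/M,\qquad 0<h\le h_2 .
\end{equation}
Suppose that $P$ has a zero $s_0$ of multiplicity $\mu$ with $\re s_0>0$. Internal stability gives $\G_h=P-P^2e^{-hs}Q$ with $Q\in H_\infty$, so $\G_h^{(\mu)}(s_0)=P^{(\mu)}(s_0)\ne0$. Cauchy's estimate then gives
\begin{equation}\label{e:low2}
\gamma^*(h)\ge1/M,\qquad 0<h\le h_2 .
\end{equation}

\textbf{2) Joining two controllers.} Let $K^0$ and $K^1$ be sums of delays with continuous $\Theta$-periodic coefficients. Suppose that both loops satisfy \eqref{e:stab}, with the same $\kappa$. For an integer $N$ and $\theta\in[0,1]$ put
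\[
p_\theta(t)=\min\Big\{1,\max\Big\{0,\ (N+1)\theta-\frac{\operatorname{dist}(t,2N\Theta\Z)}{\Theta}\Big\}\Big\}.
\]
The operators $K^\theta=(1-p_\theta)K^0+p_\theta K^1$ have period $2N\Theta$ and join $K^0$ to $K^1$ continuously. One period consists of at most three intervals on which $p_\theta$ is $0$ or $1$, and at most two other intervals of length at most $\Theta$. Over one period, the norm of the state history is therefore multiplied by at most $Me^{-2\alpha'(N-1)\Theta}$. For large $N$ this is less than $1/2$, and the loops $\Sigma(K^\theta)$ are stable uniformly in $\theta$. Both $N$ and the new stability constants depend only on the plant, $\kappa$, $\Theta$, the memory, the bounds on the coefficients, and the original stability constants.

\textbf{3) A controller with bounded gain on $(0,h_2]$.} Apply Proposition \ref{p:aw} with $[\lambda_1,\lambda_2]=[4h_2,6h_2]$ and $\alpha=0$, and fix $\kappa$ with $\kappa b>0$. Put $K_j=c(t,jh)S_h^j$. The intervals
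\[
I_j=\Big[\frac{4h_2}{j},\frac{4h_2}{j-1}\Big],\qquad j\ge5,
\]
cover $(0,h_2]$. For $h\in I_j$, both $jh$ and $(j+1)h$ belong to $[4h_2,6h_2]$. On $I_j$, use step 2 with $\theta$ affine in $h$ to pass from $K_j$ at the right end to $K_{j+1}$ at the left end. One value of $N$ serves for all $j$. The resulting coefficients are continuous in $h$, and only finitely many are nonzero on each $[h_1,h_2]$. The estimate \eqref{e:stab} holds uniformly on $(0,h_2]$, so $\|\G_h^{\rm ref}\|_2\le M$ there. If $P$ has a zero in $\re s>0$, this matches \eqref{e:low2}.

\textbf{4) Minimum-phase plants.} Assume now that $P$ has no zero in $\re s\ge0$. Following the use of delays for chains of integrators \cite{NM}, put
\[
E(\sigma)=e^{-4\sigma}\sum_{l=0}^{r-1}\binom rl a^{r-l}(1-e^{-\sigma})^l=\sum_{j=4}^{r+3}E_je^{-j\sigma},
\qquad F(\sigma)=\sigma^r+E(\sigma).
\]
As $a\to0^+$, the function $a^{-r}F(a\sigma)$ tends to $(\sigma+1)^r$ locally uniformly. Its zeros in $\re\sigma\ge0$ stay bounded, because $|1-e^{-a\sigma}|\le a|\sigma|$ there. Fix $a$ so small that there are no such zeros. Then $|F(\sigma)|\ge(1+|\sigma|)^r/M$ on $\re\sigma\ge0$, and $F(0)>0$.

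Take $c_1=0$ and $c_j=-E_j/(bh^r)$, with $\kappa$ as in step 3. This loop is time-invariant. Its map is $1/\Phi$ and its characteristic function is $sN_p(s)\Phi(s)$, where
\[
\Phi(s)=\frac1{P(s)}+\frac{E(hs)}{bh^r}+\frac{\kappa e^{-hs}}s .
\]
On $\re s\ge0$ we have $b/P(s)=s^r+O((1+|s|)^{r-1})$. With $\sigma=hs$ and $h\le1$, this gives
\[
bh^r\Phi(s)=F(\sigma)+\frac{\kappa bh^{r+1}}\sigma+O\big(h(1+|\sigma|)^{r-1}\big).
\]
Choose $\sigma_0>0$ so that $\re F(\sigma)\ge F(0)/2$ for $|\sigma|\le\sigma_0$. The second term has nonnegative real part, and it is $O(h)$ for $|\sigma|\ge\sigma_0$. Hence there is $h_*\in(0,h_2]$ such that $|h^r\Phi(s)|\ge1/M$ whenever $h\le h_*$, $\re s\ge0$ and $s\ne0$. At $s=0$ the characteristic function equals $\kappa N_p(0)\ne0$. The loop is therefore exponentially stable, uniformly for $h$ in compact subsets of $(0,h_*]$ \cite{HVL}, and its $L^2$ gain is at most $Mh^r$. In particular,
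\begin{equation}\label{e:up}
\gamma^*(h)\le Mh^r,\qquad 0<h\le h_* .
\end{equation}
Use this controller for $h\le h_*/2$ and the controller of step 3 for $h\ge h_*$. Join them on $[h_*/2,h_*]$ by step 2. Then $\|\G_h^{\rm ref}\|_2\le Mh^r$ on $(0,h_2]$, which matches \eqref{e:low1}.

In both cases $\|\G_h^{\rm ref}\|_2\le M\gamma^*(h)$ on $(0,h_2]$. Apply Proposition \ref{p:main} on $[h_1,h_2]$ with $\epsilon=\inf_{H}\gamma^*>0$, and take $\Gamma=M+1$. \qed
\end{pf}

A classical crossover argument shows that a fixed LTI controller behaves differently.

\begin{prop}\label{p:lti}
Let $h_1<h_2$. Suppose that a proper real rational controller $K(s)$ stabilizes the loop for every $h\in[h_1,h_2]$. Then
\[
\|\G_h\|_2\ \ge\ \tfrac12\sup_{\omega\ge2\pi/(h_2-h_1)}|P(\im\omega)|\qquad\text{for all }h\in[h_1,h_2].
\]
If $P$ has no zero in $\re s\ge0$, it follows that $\|\G_{h_1}\|_2\ge\gamma^*(h_1)/(Mh_1^r)$ for all small $h_1$, with $M$ depending only on $P$ and $h_2$.
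\end{prop}

\begin{pf}
If $\omega\ge2\pi/(h_2-h_1)$, then $e^{-\im\omega h}$ covers the unit circle as $h$ varies. Stability therefore excludes $|PK(\im\omega)|=1$. Since $PK$ is strictly proper, $|PK(\im\omega)|<1$ at all these frequencies. Thus $|\G_h(\im\omega)|\ge|P(\im\omega)|/2$. The last claim follows from \eqref{e:up}. \qed
\end{pf}

\section{Examples}\label{s:ex}

\subsection{First-order and integrating processes}

Let $P(s)=1/(s+a)$ with $a\ge0$; any other nonzero plant gain can be absorbed in the controller. The case $a=0$ is the first example of \cite{Davo}. We show that, for every interval $H\subset(0,\infty)$ as above, some periodic PI+RI makes the loop stable on $H$ and satisfies
\begin{equation}\label{e:13}
\|\G_h\|_2\le\frac{13}{a+\pi/(2h)}\le13\,\gamma^*(h)\qquad\text{for all }h\in H .
\end{equation}
For the second inequality, take the disturbance supported in $[0,h]$ that produces $y=\sin(\pi t/(2h))$ there. Its $L^2$ norm is at most $a+\pi/(2h)$ times that of $y$ on $[0,h]$.

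For the first inequality, use $u=\kappa z-k\,y(t-4h)$ with $k=1/(8h)$, and put $\Phi_0(s)=s+a+ke^{-4hs}$. A zero of $\Phi_0$ in $\re s\ge0$ would have $|\operatorname{Im}s|\le k$, but then $\re\Phi_0(s)>0$. So there is none. On the imaginary axis,
\[
|\Phi_0(\im\omega)|^2=a^2+k^2+2ak\cos4h\omega+(\omega^2-2k\omega\sin4h\omega),
\]
and the bracket is nonnegative. For $|\omega|\le\pi k$ this gives $|\Phi_0|\ge\sqrt{a^2+k^2}$. For $|\omega|\ge\pi k$ the triangle inequality gives $|\Phi_0|\ge(1-1/\pi)\sqrt{a^2+\pi^2k^2}$. Since $\pi/(2h)=4\pi k$, the Cauchy--Schwarz inequality and the maximum principle yield
\[
|\Phi_0(s)|\ge m_h:=\frac{a+\pi/(2h)}{\sqrt{1+16\pi^2}},\qquad\re s\ge0 .
\]
Now add the integrator: $\Phi=\Phi_0+\kappa e^{-hs}/s$ with $\kappa>0$. Near $s=0$ we use $\re\Phi\ge\re\Phi_0-\kappa h$, and elsewhere $|\Phi|\ge m_h-\kappa/|s|$. These give $|\Phi|\ge m_h-o(1)$ on $\re s\ge0$ as $\kappa\to0$, uniformly on $H$. Since $\sqrt{1+16\pi^2}<12.7$, Proposition \ref{p:main} gives \eqref{e:13}.

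For instance, let $a=0$ and $H=[10^{-4},1]$. The PI+RI has gain below $8.3\,h$ for every $h\in H$. By Proposition \ref{p:lti}, every rational LTI controller that is stable on $H$ has gain above $0.079$, even at $h=10^{-4}$.

\subsection{An unstable process}

The second example of \cite{Davo} has $P(s)=(s+1)/(s(s-0.5))$. By Proposition \ref{p:rate}, a periodic PI+RI gives this plant any prescribed decay rate on any interval $[h_1,h_2]\subset(0,\infty)$.

In contrast, no proper rational controller stabilizes it on an interval of length $4$. We recall the argument of \cite{MM}. Insert the factor $(1-as)/(1+as)$, $0\le a\le2$, in the loop with delay $h_1$. At each frequency this factor acts as an additional delay between $0$ and $4$. If the loop were stable on $[h_1,h_1+4]$, no characteristic root could reach the imaginary axis as $a$ grows. But at $a=2$ the factor cancels the pole at $0.5$, which is then a characteristic root.

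\section{Conclusions}\label{s:concl}

When its reset instants are designed, a PI+RI reproduces the load disturbance response of every stabilizing controller of the form \eqref{e:ref}, without knowing the dead time. This answers the design question of \cite{Davo} for the decay rate and, up to a constant factor and for plants without imaginary zeros, for the $L^2$ gain.

The results concern what is achievable and are not tuning rules. The dead time must be constant and bounded away from zero, and the relative degree and high-frequency gain must be known. The construction may require very large gains, very short reset intervals and a reset ratio close to one. It gives no useful bound on the control signal, the internal transients or the amplification of sensor noise, and it does not cover the zero-crossing law. It remains open how much of the performance survives under such constraints, and whether the terms $y(t-2h)$ and $y(t-3h)$ can be included in \eqref{e:ref} for an arbitrary interval of dead times.

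\end{document}
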